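# GLOBALLY CONVERGENT NEWTON-KACZMARZ METHODS FOR THE IDENTIFICATION OF A POTENTIAL FROM BOUNDARY DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a Levenberg-Marquardt-Kaczmarz method for recovering $q$ in $-\Delta u+qu=0$ from the Dirichlet-to-Neumann map, and prove that it converges globally. Each step solves one linear least-squares problem for a single state, whose boundary excitation is an additional unknown. The potential need only be bounded by a known constant, with zero not a Dirichlet eigenvalue. From every initial guess the $L^2$ error decreases monotonically to zero, and with a stopping rule the iteration is a regularization method. This holds for full data on Lipschitz domains in dimension $d\ge2$, for the partial data of Kenig, Sjöstrand and Uhlmann on smooth domains with $d\geq3$, and for data on any boundary arc of a smooth simply connected planar domain.

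For full data and $d\ge3$, the $H^{-1}$ error at noise level $\delta$ is $O(|\ln\delta|^{-1})$. A variant attains $O(|\ln\delta|^{-s})$ in $L^2$ if the zero extension of the potential has a known bound in $H^s$, $s>d/2$. On the ball both orders are optimal.

**Key words.** Newton-Kaczmarz Methods, Calderón Problem, Global Convergence, Partial Data.

**AMS subject classifications.** 65J20, 65J15, 65N21, 35R30.

## 1. Introduction.

This paper is concerned with Newton-Kaczmarz methods for identifying the coefficient $q$ in

$$-\Delta u+qu=0\qquad\text{in }\Omega\subset\mathbb R^d \tag{1.1}$$

from multiple boundary measurements. Burger and Kaltenbacher [7] introduced these methods with (1.1) as their first example. They observed that a single measurement with a nonvanishing state satisfies a range invariance condition, so that it pays to treat the measurements one at a time. Their convergence theorem is local, and it requires the initial error of each subproblem to be orthogonal to the null space of its linearization. To remove this restriction they proposed to analyze the Levenberg-Marquardt variant, and left its convergence open [7, Section 6].

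Behind that question lies the wish for a Newton-type method whose convergence for boundary data can be proved without unverifiable assumptions. We give such a method for (1.1). It has two main features:

1. It converges from every initial guess, for every bounded potential for which the data are defined. No tangential cone condition, source condition or finite-dimensional parametrization is needed.
2. The same iteration and the same convergence proof cover full data and several kinds of partial data, in the plane and in higher dimensions.

In return, a bound for the potential must be known, and the Newton step must be allowed to change the boundary excitation, which is fixed in [7].

Let $\Omega$ be a bounded Lipschitz domain, $d\ge2$. Functions are complex-valued, and $\|\cdot\|$ is the norm of $L^2(\Omega)$. Throughout, the exact potential $q^\dagger$ satisfies

$$\|q^\dagger\|_{L^\infty}\le M,\qquad 0\text{ is not a Dirichlet eigenvalue of }-\Delta+q^\dagger, \tag{1.2}$$

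with known $M>0$. Let $\Gamma_D,\Gamma_N\subset\partial\Omega$ be open. Let $H_D$ and $H_N$ consist of the functions in $H^1(\Omega)$ whose traces vanish outside $\Gamma_D$ and $\Gamma_N$, respectively, and let $Y$ be the dual of $H_N/H_0^1(\Omega)$. For $u$ in

$$\mathcal U=\{u\in H_D:\Delta u\in L^2(\Omega)\}$$

we define $\partial_\nu u\in Y$ by $\langle\partial_\nu u,z\rangle=\int_\Omega(\nabla u\cdot\nabla z+z\Delta u)$. The Dirichlet-to-Neumann map $\Lambda:H_D/H^1_0(\Omega)\to Y$ sends $u$ to the normal derivative of the solution of (1.1) with $q=q^\dagger$ and the same trace as $u$. We are given a linear operator $\Lambda^\delta$ between these spaces with

$$\|(\Lambda^\delta-\Lambda)u\|_Y\le\delta\|u\|_{H^1}. \tag{1.3}$$

We write the inverse problem as a system for $q$ and states $u_i\in\mathcal U$,

$$(\Delta-q)u_i=0,\qquad \partial_\nu u_i-\Lambda u_i=0,\qquad i=0,1,\dots \tag{1.4}$$

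The subproblems are distinguished by their starting states and their norms. A *probe* $(w,m,\varepsilon,\alpha)$ consists of a positive weight $m$ with $m,1/m\in L^\infty(\Omega)$, a starting state $w$ with $|w|\le m$, and numbers $\varepsilon,\alpha>0$. We use a sequence of probes with $\inf_i\alpha_i=0$. Linearizing the $i$-th subproblem at $(q,w_i)$ leads to the Levenberg-Marquardt step

$$
\begin{aligned}
\|h\|^2&+\Big\|\frac{(\Delta-q)u-hw_i}{m_i}\Big\|^2+M^2\Big\|\frac{u-w_i}{m_i}\Big\|^2\\
&+\alpha_i^2\|u\|_{H^1}^2+\alpha_i^{-2}\|\partial_\nu u-\Lambda^\delta u\|_Y^2\ \to\min_{(h,u)\in L^2(\Omega)\times\mathcal U}.
\end{aligned}\tag{1.5}
$$

Let $h_i(q)$ be the first component of the minimizer, and $\sigma_i(q)$ the square root of the minimal value. Let $P$ be the pointwise projection onto $\mathcal D=\{q\in L^2(\Omega):|q|\le2M\}$. An arbitrary initial guess is first projected to $q_0\in\mathcal D$. A step with index $i$ reads

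$$
q_{n+1}=\begin{cases}P(q_n+h_i(q_n))&\text{if }\sigma_i(q_n)>16M\varepsilon_i,\\ q_n&\text{otherwise.}\end{cases}\tag{1.6}
$$

In the first case the step is called *active*.

Fix positive integers $p_1<p_2<\dots$. *Stage $k$* consists of cyclic sweeps over $i=0,\dots,p_k-1$, and ends with the first sweep that has no active step. Its result $q^k$ starts the next stage. Stage $k$ is carried out only if

$$\delta\le\alpha_i^2\qquad\text{for all }i<p_k. \tag{1.7}$$

For $\delta>0$ the last iterate is denoted by $q^\delta$.

Convergence proofs for Kaczmarz iterations of this type usually assume the tangential cone condition [5, 11]. For impedance tomography this condition has been verified locally in finite-dimensional spaces [24]. Kaltenbacher [19, 20] restores range invariance by adding unknowns and penalizing them, and obtains local results for Newton-type schemes.

The closest global result is the fixed point iteration of Alberti and Santacesaria [2]. It requires $d\ge3$, a potential in a known finite-dimensional space, and full-boundary excitations that depend on this potential. Harrach's global methods [13, 14] also concern finitely many unknowns. The convexification in [22] works with a truncated expansion, and the convex lifting in [1] requires a source condition that is left open there. We are not aware of an earlier global convergence theorem for a Newton-type method for the infinite-dimensional problem.

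Direct reconstructions are available through boundary integral equations [26, 28], also with partial data [27] and with regularization [23]. Like them, our analysis relies on the exponentially growing solutions of [30]. The iteration (1.5), (1.6), however, uses only their explicit leading terms. We take joint updates of parameter and state from [8], and the skipping of steps from [11]. Exponential weights are used to obtain global convergence in [4, 22].

Section 2 states two conditions on the probes and verifies them in three examples. Section 3 contains the convergence analysis and the rates. Section 4 discusses the linear subproblems, and Section 5 lists open problems.

## 2. Nonlinearity and Completeness Conditions.

We denote by $S_D\subset H_D$ and $S_N\subset H_N$ the spaces of solutions of (1.1) with $q=q^\dagger$.

### 2.1. Conditions on the Probes.

If the equation is linearized at $(q,w)$, an exact pair $(q^\dagger,u^\dagger)$ leaves the remainder

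$$(\Delta-q)u^\dagger-(q^\dagger-q)w=(q^\dagger-q)(u^\dagger-w). \tag{2.1}$$

A local theory makes the first factor small. We make the second one small instead. A probe is *admissible* if there is $u^\dagger\in S_D$ with

$$\|(u^\dagger-w)/m\|\le\varepsilon,\qquad\alpha\|u^\dagger\|_{H^1}\le M\varepsilon. \tag{2.2}$$

Neither $u^\dagger$ nor its trace has to be known. For $m=|w|$, (2.2) says that the quotient $u^\dagger/w$ is close to one. Multiplication by such a quotient of states is what underlies range invariance for (1.1), cf. [7, 19].

A sequence of probes is *complete* if $e=0$ is the only $e\in L^\infty(\Omega)$ such that, for some constant $C_0$,

$$\Big|\int_\Omega e\,w_i\,z\Big|\le C_0\,\varepsilon_i\big(\|m_iz\|+\alpha_i\|z\|_{H^1}\big)\qquad\text{for all }i\text{ and all }z\in S_N. \tag{2.3}$$

### 2.2. Examples.

We now construct complete sequences of admissible probes that depend only on $\Omega,\Gamma_D,\Gamma_N$ and $M$. In these constructions the constants are independent of the large parameter $\tau$, and depend on $q^\dagger$ only through $M$.

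Let $B\supset\overline\Omega$ be an open ball of radius $L$ centered at the origin. Functions on $\Omega$ are extended by zero unless stated otherwise. Solutions in $B$ of an equation (1.1) with bounded potential satisfy the interior estimate

$$\|u\|_{H^1(\Omega)}\le C\|u\|_{L^2(B)}. \tag{2.4}$$

**Example 1 (Full Data, $d\ge3$).** Let $\Gamma_D=\Gamma_N=\partial\Omega$ and

$$\mathcal Z_\tau=\{\tau(\omega+\mathrm i\eta):\omega,\eta\in\mathbb R^d\text{ orthonormal}\}.$$

We recall Hähner's construction [10]. For $\zeta\in\mathcal Z_\tau$, take Cartesian coordinates with $\omega=e_1$. The functions $e^{\mathrm i\kappa\cdot x}$, $\kappa\in\frac\pi L(\mathbb Z^d+\frac12e_1)$, form an orthogonal basis of $L^2((-L,L)^d)$. They are eigenfunctions of $\Delta+2\zeta\cdot\nabla$, and the eigenvalues have imaginary part $2\tau\kappa_1$. Dividing by the eigenvalues gives a right inverse $G_\zeta$ of norm at most $L/(\pi\tau)$. For $\tau\ge LM$ and $f\in L^2(B)$, a Neumann series therefore yields $r$ with

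$$(\Delta-q^\dagger)(e^{\zeta\cdot x}r)=e^{\zeta\cdot x}f\ \text{ in }B,\qquad\|r\|_{L^2(B)}\le\frac L\tau\|f\|_{L^2(B)}. \tag{2.5}$$

Taking $f=q^\dagger$ and $u^\dagger=e^{\zeta\cdot x}(1+r)$, and using (2.4), we see that

$$w=e^{\zeta\cdot x},\qquad m=|w|,\qquad\varepsilon=LM|\Omega|^{1/2}/\tau,\qquad\alpha=e^{-2L\tau} \tag{2.6}$$

is admissible for $\tau\ge\tau_0$, with a suitable $\tau_0\ge\max\{1,LM\}$.

The probes of *level $k$*, $k\geq1$, are those with $\tau=2^k\tau_0$ and $\zeta$ in a $1/\tau$-net of $\mathcal Z_\tau$. Since $\dim\mathcal Z_\tau=2d-3$, the net can be chosen with $O(\tau^{4d-6})$ points. Completeness follows by letting $k\to\infty$ in the next lemma.

LEMMA 2.1. *Let $\tau\ge\max\{1,LM\}$, $e\in L^2(\Omega)$ and $\beta,K\ge0$. Suppose that for each $\zeta\in\mathcal Z_\tau$ there is $w$ with $\|e^{-\zeta\cdot x}w-1\|_{L^\infty(\Omega)}\le K/\tau$ and*

$$\Big|\int_\Omega ewz\Big|\le\beta\big(\|wz\|+e^{-2L\tau}\|z\|_{H^1}\big)\qquad\text{for all }z\in S_N.$$

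*Then $\|e\|_{H^{-1}(\mathbb R^d)}\le C(\beta+\|e\|/\tau)$, where $C$ depends only on $\Omega,L,M,K$.*

*Proof.* The function $e^{-(\zeta+\mathrm i\xi)\cdot x}$ is harmonic for $\xi$ in the $(d-2)$-sphere

$$\Sigma_\zeta=\{\xi\in\mathbb R^d:\xi\cdot\omega=0,\ |\xi+\tau\eta|=\tau\}.$$

For $g\in L^2(\Sigma_\zeta)$ put $y(x)=\int_{\Sigma_\zeta}g(\xi)e^{-\mathrm i\xi\cdot x}dS(\xi)$. Unit balls have uniformly bounded $dS$-measure. Majorizing the indicator of $B$ by a Gaussian and applying Schur's test thus gives $\|y\|_{L^2(B)}\le C\|g\|_{L^2(\Sigma_\zeta)}$.

By (2.5) for $-\zeta$ and $f=q^\dagger y$, there is $z=e^{-\zeta\cdot x}(y+r)\in S_N$ with $\|r\|_{L^2(B)}\le C\|y\|/\tau$. Then $\|wz-y\|\le C\|y\|/\tau$. The hypothesis and (2.4) imply

$$\Big|\int_{\Sigma_\zeta}g\,\hat e\,dS\Big|=\Big|\int_\Omega ey\Big|\le C(\beta+\|e\|/\tau)\|g\|_{L^2(\Sigma_\zeta)}.$$

Hence $\int_{\Sigma_\zeta}|\hat e|^2dS\le C(\beta+\|e\|/\tau)^2$ for every $\zeta\in\mathcal Z_\tau$.

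The sphere $\Sigma_\zeta$ passes through the origin. At polar angle $\vartheta$ from that point, $t=|\xi|=2\tau\sin(\vartheta/2)$. The image of $dS$ under $\xi\mapsto|\xi|$ is therefore

$$|S^{d-3}|\,t^{d-3}\big(1-t^2/(4\tau^2)\big)^{(d-4)/2}dt.$$

Averaging over all rotations of $\zeta$ gives

$$\int_{|\xi|\le\tau}|\hat e(\xi)|^2|\xi|^{-2}d\xi\le C(\beta+\|e\|/\tau)^2.$$

The frequencies $|\xi|>\tau$ contribute at most $C\|e\|^2/\tau^2$. ∎

**Example 2 (Partial Data, $d\ge3$).** We take the geometry of [21]. Let $\partial\Omega$ be smooth, let $x_*$ lie outside the convex hull of $\overline\Omega$, and assume

$$\Gamma_D\supset\{x\in\partial\Omega:(x-x_*)\cdot\nu\ge0\},\qquad\Gamma_N\supset\{x\in\partial\Omega:(x-x_*)\cdot\nu\le0\}.$$

Choose a unit vector $\xi_*$ with $\xi_*\cdot(x-x_*)>0$ on $\overline\Omega$. For $(a,\xi)$ in a small neighborhood $\mathcal V\subset\mathbb R^d\times S^{d-1}$ of $(x_*,\xi_*)$, choose a unit vector $\omega\perp\xi$. Write $x-a=t\omega+x'$ with $x'\perp\omega$, and, following [9, 21], set

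$$\Phi=\ln(t+\mathrm i|x'|),\qquad\varphi=\operatorname{Re}\Phi=\ln|x-a|,\qquad A=(\xi\cdot(x-a))^{1-d/2}.$$

Since $\Phi$ is holomorphic in $t+\mathrm i|x'|$, we have $\nabla\Phi\cdot\nabla\Phi=0$ and $\Delta\Phi=(d-2)|x'|^{-1}\partial_{|x'|}\Phi$. The amplitude $A$ depends only on $x'$ and is homogeneous of degree $1-d/2$, so $2\nabla\Phi\cdot\nabla A+A\Delta\Phi=0$. Consequently

$$\Delta(e^{\pm\tau\Phi}A)=e^{\pm\tau\Phi}\Delta A.$$

We put $w=e^{\tau\Phi}A$ and $m=|w|$.

On the compact set $E=\partial\Omega\setminus\Gamma_D$ we have $\partial_\nu\varphi<0$. Push $\partial\Omega$ slightly outward, by a smooth amount vanishing exactly on $E$. This gives a smooth domain $\Omega'\supset\Omega$, and a neighborhood $E'$ of $E$ in $\partial\Omega'$ on which $\partial_\nu\varphi\le-c<0$. Let $E_+=\{x\in\partial\Omega':\partial_\nu\varphi\ge0\}$. The Carleman estimate with boundary terms for the weights $\pm\ln|x-a|$ ([21, Section 3], see also [9]) gives

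$$\tau\|e^{\tau\varphi}v\|_{\Omega'}+\tau^{1/2}\|e^{\tau\varphi}\partial_\nu v\|_{E'}\le C\big(\|e^{\tau\varphi}(\Delta-q^\dagger)v\|_{\Omega'}+\tau^{1/2}\|e^{\tau\varphi}\partial_\nu v\|_{E_+}\big) \tag{2.7}$$

for large $\tau$ and all $v\in C^\infty(\overline{\Omega'})$ vanishing on $\partial\Omega'$. The subscripts indicate $L^2$ norms over these sets.

The functional

$$\ell(v)=-\int_{\Omega'}v\,(\Delta-q^\dagger)w-\int_{E'}w\,\partial_\nu v$$

is bounded by $C\tau^{-1/2}$ times the right-hand side of (2.7). By the Hahn-Banach theorem,

$$\ell(v)=\int_{\Omega'}r\,(\Delta-q^\dagger)v+\int_{E_+}g\,\partial_\nu v,\qquad\|e^{-\tau\varphi}r\|_{\Omega'}\le C\tau^{-1/2},$$

with some $g\in L^2(E_+)$. For $u^\dagger=w+r$, Green's formula yields

$$\int_{\Omega'}u^\dagger(\Delta-q^\dagger)v=\int_{\partial\Omega'\setminus E'}w\,\partial_\nu v-\int_{E_+}g\,\partial_\nu v.$$

Thus $u^\dagger$ is a very weak solution in $\Omega'$ with zero Dirichlet values on $E'$. Since $\overline\Omega\subset\Omega'\cup E'$, local elliptic regularity shows that $u^\dagger\in S_D$ and $\|u^\dagger\|_{H^1(\Omega)}\le C\|u^\dagger\|_{\Omega'}\le Ce^{C\tau}$. With $\varepsilon=\tau^{-1/3}$ and $\alpha=e^{-\tau^2}$, the probe is therefore admissible for $\tau\ge\tau_0(a,\xi)$. We enumerate the probes with integer $\tau\geq\tau_0(a,\xi)$ and $(a,\xi)$ in a countable dense subset of $\mathcal V$.

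The same construction with $-\Phi$ and $\Gamma_N$ gives $z\in S_N$ with $\|wz-A^2\|\le C\tau^{-1/2}$ and $\|z\|_{H^1}\le Ce^{C\tau}$. Suppose that $e$ satisfies (2.3). Letting $\tau\to\infty$ and using continuity in $(a,\xi)$, we get

$$\int_\Omega e(x)\,(\xi\cdot(x-a))^{2-d}dx=0\qquad\text{for all }(a,\xi)\in\mathcal V.$$

Differentiation in $a$ gives the same identity for all integer exponents below $2-d$. These powers span a dense subspace of the continuous functions on any compact interval in $(0,\infty)$. Hence $\hat e$ vanishes on the line $\mathbb R\xi$, and so on an open cone. As $\hat e$ is analytic, $e=0$.

**Example 3 (Data on an Arc, $d=2$).** Identify $\mathbb R^2$ with $\mathbb C$ and let $\Gamma_D=\Gamma_N=\Gamma$. Assume that a bi-Lipschitz conformal map takes $\Omega$ into the upper half-plane and $\partial\Omega\setminus\Gamma$ into the real axis.

For $\Gamma=\partial\Omega$ a translation suffices. The assumption also holds if $\Omega$ is smooth and simply connected and $\Gamma\ne\emptyset$ is arbitrary. Indeed, map $\Omega$ conformally onto a smooth bounded domain in the upper half-plane whose boundary contains a real segment, and normalize the map so that an arc containing $\partial\Omega\setminus\Gamma$ goes to this segment. The map is a diffeomorphism up to the boundary by Kellogg's theorem.

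The change of variables multiplies $q^\dagger$ and $e$ by a factor bounded above and below, and replaces the norms in (2.2), (2.3) by equivalent ones. We may thus take the map to be the identity. In this example $q^\dagger$ and $e$ are extended evenly under $x\mapsto\bar x$, and by zero elsewhere.

For $a\in\Omega$ define the polynomial $\Phi=\varphi+\mathrm i\psi$ by

$$\Phi'(x)=(x-a)^2(x-\bar a)^2,\qquad\Phi(0)=0.$$

Its coefficients are real, so $\varphi$ is even and $\psi$ is odd under reflection. Holomorphic phases with critical points go back to Bukhgeim [6] and were adapted to partial data in [17]. Reflection is used in [18]. Unlike the phases in [6, 17], ours have *degenerate* critical points. Their contribution to an oscillatory integral has size $\tau^{-2/3}$, which exceeds the following remainder.

LEMMA 2.2. *For large $\tau$ there are solutions $U_\pm=e^{\pm\tau\Phi}(1+r_\pm)$ of $\Delta U=q^\dagger U$ in $B$ with $\|r_\pm\|_{L^2(B)}\le C\tau^{-3/4}$. The constants are locally uniform in $a\in\Omega$.*

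*Proof.* The two signs are treated alike, and we take the upper one. All norms in this proof are over $B$. Put $t=\operatorname{dist}(x,\{a,\bar a\})$ and $\lambda=\tau^{-1/3}$.

Let $\|f\|_{L^4}=1$. Solve $4\partial F=e^{2\mathrm i\tau\psi}f$ by the conjugate Cauchy transform, and subtract a function $c_0+c_1\bar x$ so that $F(a)=F(\bar a)=0$. The Calderón-Zygmund and Morrey inequalities give $\|\nabla F\|_{L^4}\le C$ and $|F|\le Ct^{1/2}$.

Choose a cutoff $\chi$ equal to one for $t\le\lambda$ and to zero for $t\ge2\lambda$, with $|\nabla\chi|\le C/\lambda$. With $\mathcal C$ the Cauchy transform on $B$, set

$$g=\frac{(1-\chi)F}{\tau\overline{\Phi'}},\qquad g_1=\chi F-\bar\partial g,\qquad Sf=e^{-2\mathrm i\tau\psi}g+\mathcal C(e^{-2\mathrm i\tau\psi}g_1).$$

This defines a linear operator $S$. Since $\bar\partial e^{-2\mathrm i\tau\psi}=\tau\overline{\Phi'}e^{-2\mathrm i\tau\psi}$, we have $\bar\partial Sf=e^{-2\mathrm i\tau\psi}F$. Hence

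$$\Delta(e^{\tau\Phi}Sf)=4\partial(e^{\tau\bar\Phi}F)=e^{\tau\Phi}f.$$

From $|\Phi'|\ge ct^2$ and $|\Phi''|\le Ct$ we obtain

$$|g|\le C\lambda^3t^{-3/2}1_{t\ge\lambda},\qquad|g_1|\le C\lambda^{1/2}1_{t\le2\lambda}+C\lambda^3\big(t^{-5/2}+t^{-2}|\nabla F|\big)1_{t\ge\lambda}.$$

Integration, with Hölder's inequality for the term containing $\nabla F$, gives

$$\|g\|_{L^4}+\|g_1\|_{L^4}\le C\lambda,\qquad\|g\|_{L^2}+\|g_1\|_{L^{8/7}}\le C\lambda^{9/4}.$$

The operator $\mathcal C$ is bounded on $L^4$ and from $L^{8/7}$ to $L^2$. Therefore

$$\|S\|_{L^4\to L^4}\le C\tau^{-1/3},\qquad\|S\|_{L^4\to L^2}\le C\tau^{-3/4}.$$

For large $\tau$, the equation $f=q^\dagger(1+Sf)$ has a solution with $\|f\|_{L^4}\le C$. Take $r_+=Sf$. ∎

We use the probes

$$w=e^{\tau\varphi}\sin\tau\psi,\qquad m=e^{\tau\varphi},\qquad\varepsilon=\tau^{-7/10},\qquad\alpha=e^{-\tau^2}.$$

The solutions

$$u^\dagger(x)=\frac{U_+(x)-U_+(\bar x)}{2\mathrm i},\qquad z(x)=\frac{U_-(\bar x)-U_-(x)}{2\mathrm i}$$

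vanish on the real axis, so they belong to $S_D=S_N$. By Lemma 2.2 and (2.4), there is a continuous function $\tau_0$ on $\Omega$ such that, for $\tau>\tau_0(a)$, the probe is admissible and

$$\|mz-\sin\tau\psi\|\le\varepsilon,\qquad\alpha\|z\|_{H^1}\le1.$$

We let $(a,\tau)$ run through a countable dense subset of $\{(a,\tau):a\in\Omega,\ \tau>\tau_0(a)\}$.

Suppose that $e$ satisfies (2.3). Then $|\int_\Omega e\sin^2\tau\psi|\le C\tau^{-7/10}$, by continuity for all $a\in\Omega$ and $\tau>\tau_0(a)$. As $e$ is even and $\psi$ is odd, this reads

$$\int_Be\,(1-e^{2\mathrm i\tau\psi})\,dx=O(\tau^{-7/10}). \tag{2.8}$$

Let $a$ be a Lebesgue point of $e$, and put $b=\psi(a)=\frac8{15}(\operatorname{Im}a)^5>0$. Take a nonzero $\gamma\in C_c^\infty(1,2)$ with $\gamma\ge0$, and let $G(s)=\int\gamma(t)e^{2\mathrm its}dt$. Replace $\tau$ by $\tau t$ in (2.8) and integrate against $\gamma(t)e^{-2\mathrm i\tau tb}dt$. Since $G(-\tau b)$ decays rapidly,

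$$\int_Be\;G(\tau(\psi-b))\,dx=O(\tau^{-7/10}). \tag{2.9}$$

The only critical point of $\psi$ on the level set $\{\psi=b\}$ is $a$. The complement of any fixed neighborhood of $a$ therefore contributes $O(1/\tau)$ to (2.9).

Near $a$ choose a holomorphic coordinate $y$ with $\Phi(x(y))=\Phi(a)+y^3$. In polar coordinates,

$$\int_{\mathbb C}G(\operatorname{Im}y^3)\,dy=\frac16\int_0^{2\pi}|\sin\vartheta|^{-2/3}d\vartheta\int_{\mathbb R}G(s)|s|^{-1/3}ds=:c_G.$$

The same formula with $|G|$ shows absolute convergence. The Fourier transform of $|s|^{-1/3}$ is a positive multiple of $|t|^{-2/3}$, so $c_G>0$.

Now multiply (2.9) by $\tau^{2/3}$ and rescale $y$ by $\tau^{-1/3}$. Since $e$ is bounded and $a$ is a Lebesgue point, the left-hand side tends to $c_G|x'(0)|^2e(a)$. The right-hand side tends to zero. Thus $e=0$ almost everywhere, and the probes are complete.

## 3. Convergence Analysis.

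We first estimate a single step and then combine the estimates over whole stages. We write $(\cdot,\cdot)$ for the real part of an inner product.

### 3.1. Preliminaries.

Fix an admissible probe with $\delta\le\alpha^2$ and omit its index. Give $\mathcal U$ the graph norm of $\Delta$ over $H^1$. The functional (1.5) is the squared norm of $T_q(h,u)-b$ in $L^2(\Omega)^3\times H^1(\Omega)\times Y$, where

$$T_q(h,u)=\Big(h,\ \frac{(\Delta-q)u-hw}m,\ \frac{Mu}m,\ \alpha u,\ \frac{\partial_\nu u-\Lambda^\delta u}\alpha\Big),\qquad b=\Big(0,0,\frac{Mw}m,0,0\Big).$$

The operator $T_q$ is bounded and bounded below, uniformly in $q\in\mathcal D$ and in the data. Hence there is a unique minimizer $(h,u)$. Its residual $R=T_q(h,u)-b$ has norm $\sigma=\sigma(q)$ and is orthogonal to the range of $T_q$. Therefore

$$\sigma^2=\big(R,\ T_q(\tilde h,\tilde u)-b\big)\qquad\text{for all }(\tilde h,\tilde u)\in L^2(\Omega)\times\mathcal U. \tag{3.1}$$

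LEMMA 3.1. *Let $q,q'\in\mathcal D$, $e=q-q^\dagger$, $h=h(q)$ and $\sigma=\sigma(q)$. Then*

$$|\sigma^2+(h,e)|\le4M\varepsilon\sigma, \tag{3.2}$$

$$|(h,q'-q^\dagger)|\le\sigma\big(4M\varepsilon+5\sigma(q')\big), \tag{3.3}$$

$$\Big|\int_\Omega ewz\Big|\le4\sigma\big(\|mz\|+\alpha\|z\|_{H^1}\big)\qquad\text{for all }z\in S_N. \tag{3.4}$$

*Proof.* Note that $|e|\le3M$ and $|q'-q|\le4M$. With $u^\dagger$ from (2.2), the identity (2.1) gives

$$T_q(-e,u^\dagger)-b=\Big(-e,\ -e\,\frac{u^\dagger-w}m,\ M\frac{u^\dagger-w}m,\ \alpha u^\dagger,\ \frac{(\Lambda-\Lambda^\delta)u^\dagger}\alpha\Big).$$

The last four components have joint norm at most $\sqrt{12}\,M\varepsilon$. Inserting this into (3.1) proves (3.2).

Let $(h',u')$ and $R'$ be the minimizer and the residual for $q'$. Then

$$T_q(h'+q'-q,u')-b=R'+\Big(q'-q,\ (q'-q)\frac{u'-w}m,\ 0,0,0\Big),$$

and $\|(q'-q)(u'-w)/m\|\le4\sigma(q')$. By (3.1), $|\sigma^2-(h,q'-q)|\le5\sigma\sigma(q')$. Together with (3.2) this gives (3.3).

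Finally, subtract from $u$ the element of $S_D$ with the same trace. Green's formula then shows that

$$\int_\Omega z(\Delta-q^\dagger)u=\langle\partial_\nu u-\Lambda u,z\rangle\qquad\text{for }z\in S_N.$$

Equivalently,

$$\int_\Omega ewz=\langle\partial_\nu u-\Lambda u,z\rangle-\int_\Omega z\,\big[\big((\Delta-q)u-hw\big)+hw+e(u-w)\big].$$

The square bracket, divided by $m$, has norm at most $\sqrt{11}\,\sigma$. Moreover,

$$\|\partial_\nu u-\Lambda u\|_Y\le\|\partial_\nu u-\Lambda^\delta u\|_Y+\alpha^2\|u\|_{H^1}\le\sqrt2\,\alpha\sigma.$$

This proves (3.4). ∎

We shall also use that $h(q)$ depends continuously on $q\in\mathcal D$, in the $L^2$ topology, and on the data, in the operator norm. Indeed, if $q_j\to q$ in $\mathcal D$, multiplication by $q_j-q$ and by its conjugate tends strongly to zero on $L^2(\Omega)$. If the data converge too, the corresponding operators $T_j$ and $T_j^*$ converge strongly. The $T_j^*T_j$ are uniformly coercive, so the minimizers $(T_j^*T_j)^{-1}T_j^*b$ converge.

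### 3.2. Main Result.

THEOREM 3.2. *Assume (1.2) and (1.3). Let the probes be admissible and complete, with $\inf_i\alpha_i=0$, and let $q_0\in\mathcal D$ be arbitrary. Then every stage of the iteration (1.5)–(1.7) ends after finitely many steps, and $\|q_n-q^\dagger\|$ is nonincreasing.*

*For exact data, $q_n\to q^\dagger$ in $L^2(\Omega)$ as $n\to\infty$. For noisy data the iteration terminates, and $q^\delta\to q^\dagger$ in $L^2(\Omega)$ as $\delta\to0$.*

*Proof.* Write $e_n=q_n-q^\dagger$ and $e^k=q^k-q^\dagger$.

*Monotonicity.* Consider an active step with index $i$, update $h$ and residual norm $\sigma>16M\varepsilon_i$. By (3.2), $(h,e_n)\le-\frac34\sigma^2$. Since $\|h\|\le\sigma$,

$$\|e_n+h\|^2\le\|e_n\|^2-\tfrac12\sigma^2.$$

Let $v=q_n+h-q_{n+1}$ be the part removed by $P$. Where $v\ne0$ we have $q_{n+1}=2Mv/|v|$. Hence $(v,e_{n+1})\ge M\|v\|_{L^1}$. Expanding $\|e_n+h\|^2=\|e_{n+1}+v\|^2$ gives

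$$\tfrac12\sigma^2+2M\|v\|_{L^1}\le\|e_n\|^2-\|e_{n+1}\|^2. \tag{3.5}$$

Each active step thus lowers the squared error by at least $128M^2\varepsilon_i^2$, and every stage is finite. At the end of stage $k$ we have $\sigma_i(q^k)\le16M\varepsilon_i$ for all $i<p_k$. By (3.4),

$$\Big|\int_\Omega e^kw_iz\Big|\le64M\varepsilon_i\big(\|m_iz\|+\alpha_i\|z\|_{H^1}\big)\qquad(i<p_k,\ z\in S_N). \tag{3.6}$$

*A Cauchy estimate.* We adapt the argument of [12]. Let $k<l$, and consider an active step in one of the stages $k+1,\dots,l$. Its index satisfies $i<p_l$, so $\sigma_i(q^l)\le16M\varepsilon_i<\sigma$. Hence (3.3) gives $|(h,e^l)|\le\frac{21}4\sigma^2$. Also $|(v,e^l)|\le3M\|v\|_{L^1}$. By (3.5),

$$|(q_{n+1}-q_n,e^l)|\le11\big(\|e_n\|^2-\|e_{n+1}\|^2\big).$$

Summing over these steps, we obtain

$$\|e^l-e^k\|^2=2(e^l-e^k,e^l)+\|e^k\|^2-\|e^l\|^2\le23\big(\|e^k\|^2-\|e^l\|^2\big). \tag{3.7}$$

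*Exact data.* All stages are carried out. The norms $\|e^k\|$ converge, so $(e^k)$ is a Cauchy sequence by (3.7). Its limit is bounded and, by (3.6), satisfies (2.3). Completeness shows that the limit is zero. Monotonicity then gives $e_n\to0$.

*Noisy data.* Only finitely many stages satisfy (1.7), since $\inf_i\alpha_i=0$. Take data with noise levels $\delta_j\to0$. Each fixed stage $k$ is carried out for large $j$, and we call its result $q^{k,j}$.

By (3.5), the number of active steps up to the end of stage $k$ is bounded independently of $j$. The list of their indices therefore takes only finitely many values. Pass to a diagonal subsequence along which this list is eventually constant for each $k$. By continuity of the maps $h_i$ and $P$, the $q^{k,j}$ converge in $L^2$ to some $\bar q^k\in\mathcal D$.

The inequalities (3.6) and (3.7) pass to these limits. As for exact data, $\bar q^k\to q^\dagger$. Monotonicity yields

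$$\limsup_{j\to\infty}\|q^{\delta_j}-q^\dagger\|\le\|\bar q^k-q^\dagger\|\qquad\text{for every }k.$$

Thus every sequence of data with $\delta_j\to0$ has a subsequence along which $q^{\delta_j}\to q^\dagger$. This proves the assertion. ∎

Combining the theorem with Section 2.2 removes all hypotheses on the probes.

COROLLARY 3.3. *Consider one of the following settings:*

1. *$\Omega$ is a Lipschitz domain, $d\ge2$, and $\Gamma_D=\Gamma_N=\partial\Omega$;*
2. *$\Omega$ is smooth, $d\ge3$, and $\Gamma_D,\Gamma_N$ are as in Example 2;*
3. *$\Omega\subset\mathbb R^2$ is smooth and simply connected, and $\Gamma_D=\Gamma_N$ is any nonempty open subset of $\partial\Omega$.*

*With the probes of Section 2.2, which depend only on the geometry and on $M$, the conclusions of Theorem 3.2 hold for every $q^\dagger$ satisfying (1.2) and every $q_0\in\mathcal D$.*

### 3.3. Convergence Rates.

In this subsection $d\ge3$ and $\Gamma_D=\Gamma_N=\partial\Omega$. Logarithmic estimates for such problems go back to Alessandrini [3]; see [16] for Tikhonov regularization. We show that the iteration attains the optimal order.

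THEOREM 3.4. *Assume (1.2) and (1.3), and let stage $k$ use the probes (2.6) of levels $1,\dots,k$. Then, for small $\delta>0$ and uniformly in $q^\dagger$ and $q_0\in\mathcal D$,*

$$\|q^\delta-q^\dagger\|_{H^{-1}(\mathbb R^d)}\le C|\ln\delta|^{-1}.$$

*The iteration takes $O(|\ln\delta|^{4d-4})$ steps, of which $O(|\ln\delta|^2)$ are active.*

*Proof.* By (1.7), the last level has $|\ln\delta|/(8L)<\tau\le|\ln\delta|/(4L)$. The error bound follows from (3.6), Lemma 2.1 with $\beta=64M\varepsilon$, and $\|q^\delta-q^\dagger\|\le3M|\Omega|^{1/2}$.

By (3.5) there are $O(\tau^2)$ active steps. Each sweep contains an active step or ends a stage, and each has $O(\tau^{4d-6})$ steps. ∎

For smooth potentials, better probes can be computed from the current reconstruction. A related updating of the background is used by Novikov [29] in inverse scattering. Suppose that the zero extension of $q^\dagger$ satisfies

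$$\|q^\dagger\|_{H^s(\mathbb R^d)}\le\varrho \tag{3.8}$$

with known $\varrho>0$ and $s>d/2$. Fix $\theta\in C_c^\infty(B)$ with $0\le\theta\le1$ and $\theta=1$ on $\Omega$. Put $\tilde q_0=0$ and $E_k=2^{s+1-ks}\varrho$. For $k=0,1,\dots$ and $\tau=2^k\tau_0$, proceed as follows while $\delta\le e^{-4L\tau}$.

1. For $\zeta$ in a $1/\tau$-net of $\mathcal Z_\tau$, solve the linear equation $r=G_\zeta(\theta\tilde q_k(1+r))$. Form the probes
$$w=e^{\zeta\cdot x}(1+r),\qquad m=|w|,\qquad\varepsilon=3LE_k/\tau,\qquad\alpha=e^{-2L\tau}.$$
2. Starting from $P(\tilde q_k|_\Omega)$, perform sweeps (1.6) with these probes until one sweep has no active step. Call the result $q$.
3. Put $\tilde q_{k+1}=\Pi_kq$, where $\Pi_k$ is the Fourier cutoff to $|\xi|\le2^k$.

THEOREM 3.5. *Assume (1.2), (1.3) and (3.8). If $\tau_0$ is large enough, depending only on $\Omega,L,\theta,M,s,\varrho$, this method is well defined and $\|\tilde q_k-q^\dagger\|\le E_k$. For small $\delta>0$, its last iterate has $L^2$ error at most $C|\ln\delta|^{-s}$.*

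*Proof.* We show by induction that

$$\|\tilde q_k-q^\dagger\|_{L^2(\mathbb R^d)}\le E_k,\qquad\|\tilde q_k\|_{H^s}\le(1+2^s)\varrho.$$

Both hold for $k=0$. The constants below are independent of $k$ and $\tau_0$.

Since $s>d/2$, the Fourier coefficients of $\theta\tilde q_k$ on the cube of Example 1 have bounded $\ell^1$ norm, for both the shifted and the unshifted lattice. On $\ell^1$ coefficients, too, $G_\zeta$ has norm at most $L/(\pi\tau)$. For large $\tau_0$, a Neumann series gives $\|r\|_{L^\infty}\le C/\tau\le\frac12$.

We have $(\Delta-q^\dagger)w=\theta(\tilde q_k-q^\dagger)w$. By (2.5) there is a solution $u^\dagger=w+e^{\zeta\cdot x}r'$ with $\|r'\|_{L^2(B)}\le3LE_k/(2\tau)$. Hence $\|(u^\dagger-w)/m\|\le\varepsilon$. By (2.4), $\alpha\|u^\dagger\|_{H^1}\le Ce^{-L\tau}\le M\varepsilon$ for all $k$, if $\tau_0$ is large. The probes are therefore admissible.

By (3.5), the sweeps terminate and $\|q-q^\dagger\|\le E_k$. Now (3.4) and Lemma 2.1 give $\|q-q^\dagger\|_{H^{-1}}\le CE_k/\tau$. For $\tau_0\ge2^{s+2}C$ it follows that

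$$\|\Pi_k(q-q^\dagger)\|_{L^2(\mathbb R^d)}\le2^{k+1}CE_k/\tau\le2^{-ks}\varrho.$$

By (3.8), also $\|(I-\Pi_k)q^\dagger\|_{L^2(\mathbb R^d)}\le2^{-ks}\varrho$. The two bounds add up to $E_{k+1}$. Moreover,

$$\|\tilde q_{k+1}\|_{H^s}\le\varrho+2^{(k+1)s}2^{-ks}\varrho=(1+2^s)\varrho.$$

This completes the induction. In the last stage, $2^k\tau_0>|\ln\delta|/(8L)$. ∎

The following lower bound combines the exponential decay used by Mandache [25] with the Borsuk-Ulam theorem.

PROPOSITION 3.6. *Let $\Omega$ be the unit ball and $\delta>0$ small. For every reconstruction method, the worst-case $H^{-1}$ error under (1.2), (1.3) is at least $c|\ln\delta|^{-1}$. The worst-case $L^2$ error under (1.2), (1.3), (3.8) is at least $c|\ln\delta|^{-s}$.*

*Proof.* Consider real radial potentials $q$ supported in $\frac14\le|x|\le\frac12$, with $|q|\le M_0=\min\{M,1\}$. They satisfy (1.2). The Dirichlet-to-Neumann map $\Lambda_q$ acts on spherical harmonics of degree $j$ by a real number $\lambda_j(q)$, which is continuous in $q\in L^2$.

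Let $u_f^q$ be the solution with potential $q$ and trace $f$. We have $\langle(\Lambda_q-\Lambda_0)f,g\rangle=\int q\,u_f^0u_g^q$. Hence $\Lambda_q-\Lambda_0$ has norm at most $C2^{-N}$ on the span of the degrees $j\ge N$.

Let $t\mapsto q_t$ be a continuous odd map from $S^N$ to these potentials. By the Borsuk-Ulam theorem, there is $t$ with $\lambda_j(q_t)=\lambda_j(-q_t)$ for all $j<N$. Then $\|\Lambda_{q_t}-\Lambda_{-q_t}\|\le C2^{-N}\le\delta$ for some $N\le C|\ln\delta|$. Both potentials are compatible with the same data, so the error for one of them is at least the norm of $q_t$.

For the first assertion, use the parametrization of [15]. Divide $[\frac14,\frac12]$ into consecutive intervals $I_j$ of length $t_j^2/4$, $j=0,\dots,N$, and put $q_t=M_0\operatorname{sign}t_j$ for $|x|\in I_j$. Let $\chi=\operatorname{sign}t_j\cdot\operatorname{dist}(|x|,\partial I_j)$ there, and $\chi=0$ elsewhere. Then

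$$\|\chi\|_{H^1}\le C,\qquad\int q_t\chi\ge c\sum_j|I_j|^2\ge c/N,$$

so $\|q_t\|_{H^{-1}}\ge c/N$.

For the second assertion, take $q_t=cN^{1/2-s}\sum_jt_j\chi_j(|x|)$. Here the $\chi_j$ are translates of one smooth bump, scaled to $N+1$ equal subintervals of $[\frac14,\frac12]$. Their supports are disjoint. Hence $\|q_t\|$ is of order $N^{-s}$, and $\|q_t\|_{H^l}\le CcN^{l-s}$ for integers $l\geq0$. For small $c$ we have $|q_t|\le M_0$, and interpolation gives (3.8). ∎

## 4. Numerical Solution Methods.

The update $h$ can be eliminated from (1.5) by pointwise minimization:

$$h=\frac{\bar w\,(\Delta-q)u}{m^2+|w|^2}.$$

The first two terms of (1.5) then become $\int_\Omega|(\Delta-q)u|^2/(m^2+|w|^2)$. Each step is thus one Hermitian positive definite problem for a single state. It is solvable even if zero is a Dirichlet eigenvalue for the current iterate.

The state may be discretized by a Galerkin method. For each probe, replace $\mathcal U$ by a fixed finite-dimensional subspace. Suppose that it contains a function $\tilde u$ for which $T_q(0,\tilde u-u^\dagger)$ has norm at most $M\varepsilon/2$, for all $q\in\mathcal D$ and all data with $\delta\le\alpha^2$. Since $\sqrt{12}+\frac12<4$, the estimate (3.2) still holds. The rest of the proofs of Lemma 3.1 and Theorem 3.2 is unchanged.

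The physical excitations need not be adapted to the probes. Let $\Lambda_0$ be the map for the zero potential. The difference $\Lambda-\Lambda_0$ is compact by Rellich's theorem. If $Q_N$ projects onto the first $N$ elements of any fixed orthonormal basis of Dirichlet data, then $\Lambda_0+(\Lambda-\Lambda_0)Q_N\to\Lambda$ in norm. Finitely many prescribed measurements therefore provide data satisfying (1.3), and each step selects its own combination of them.

## 5. Conclusions and Open Problems.

Once the excitation is included in the Newton step, the nonlinearity of each subproblem can be made small uniformly over all potentials with a given bound. This replaces the closeness and null space assumptions of [7] and yields monotone global convergence. The results apply to ultrasound tomography at a fixed nonresonant wave number $k$ with Dirichlet-to-Neumann data, where $q=-k^2(1-f)$. They also apply, through $q=\Delta\sqrt\gamma/\sqrt\gamma$, to uniformly positive conductivities $\gamma\in W^{2,\infty}$ that equal one near the boundary.

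We have not proved convergence of the iteration with *fixed* Dirichlet data in [7, Section 5.2], nor for general operators under range invariance alone. We have no rates for Examples 2 and 3. Data on an arbitrary boundary patch in dimension $d\ge3$ are not covered either; see [31, 32] for recent work on the local Calderón problem. By Theorem 3.2, a complete sequence of admissible probes would suffice there.

Finally, the method has not been tested numerically. The parameter $\tau_0$ grows with $M$, so that (1.7) requires very small noise for large potentials. Sharper computable bounds in (2.2) would be valuable in practice.

## REFERENCES

[1] G.S. Alberti, R. Petit, S. Sanna, *A convex lifting approach for the Calderón problem*, arXiv:2507.00645.

[2] G.S. Alberti, M. Santacesaria, *Calderón's inverse problem with a finite number of measurements*, Forum Math. Sigma 7 (2019), e35.

[3] G. Alessandrini, *Stable determination of conductivity by boundary measurements*, Appl. Anal. 27 (1988), 153–172.

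[4] L. Baudouin, M. de Buhan, S. Ervedoza, *Global Carleman estimates for waves and applications*, Comm. Partial Differential Equations 38 (2013), 823–859.

[5] J. Baumeister, B. Kaltenbacher, A. Leitão, *On Levenberg-Marquardt-Kaczmarz iterative methods for solving systems of nonlinear ill-posed equations*, Inverse Probl. Imaging 4 (2010), 335–350.

[6] A.L. Bukhgeim, *Recovering a potential from Cauchy data in the two-dimensional case*, J. Inverse Ill-Posed Probl. 16 (2008), 19–33.

[7] M. Burger, B. Kaltenbacher, *Regularizing Newton-Kaczmarz methods for nonlinear ill-posed problems*, SIAM J. Numer. Anal. 44 (2006), 153–182.

[8] M. Burger, W. Mühlhuber, *Iterative regularization of parameter identification problems by SQP methods*, Inverse Problems 18 (2002), 943–970.

[9] D. Dos Santos Ferreira, C.E. Kenig, J. Sjöstrand, G. Uhlmann, *Determining a magnetic Schrödinger operator from partial Cauchy data*, Comm. Math. Phys. 271 (2007), 467–488.

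[10] P. Hähner, *A periodic Faddeev-type solution operator*, J. Differential Equations 128 (1996), 300–308.

[11] M. Haltmeier, A. Leitão, O. Scherzer, *Kaczmarz methods for regularizing nonlinear ill-posed equations I: Convergence analysis*, Inverse Probl. Imaging 1 (2007), 289–298.

[12] M. Hanke, A. Neubauer, O. Scherzer, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numer. Math. 72 (1995), 21–37.

[13] B. Harrach, *The Calderón problem with finitely many unknowns is equivalent to convex semidefinite optimization*, SIAM J. Math. Anal. 55 (2023), 5666–5684.

[14] B. Harrach, *A fully globalized solver for discretized inverse elliptic coefficient problems with exact data*, arXiv:2609.03631.

[15] C.R. Hobby, J.R. Rice, *A moment problem in $L_1$ approximation*, Proc. Amer. Math. Soc. 16 (1965), 665–670.

[16] T. Hohage, F. Weidling, *Verification of a variational source condition for acoustic inverse medium scattering problems*, Inverse Problems 31 (2015), 075006.

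[17] O.Yu. Imanuvilov, G. Uhlmann, M. Yamamoto, *The Calderón problem with partial data in two dimensions*, J. Amer. Math. Soc. 23 (2010), 655–691.

[18] V. Isakov, *On uniqueness in the inverse conductivity problem with local data*, Inverse Probl. Imaging 1 (2007), 95–105.

[19] B. Kaltenbacher, *Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton type methods via range invariance*, arXiv:2209.12596.

[20] B. Kaltenbacher, *Convergence rates under a range invariance condition with application to electrical impedance tomography*, arXiv:2403.18704.

[21] C.E. Kenig, J. Sjöstrand, G. Uhlmann, *The Calderón problem with partial data*, Ann. of Math. 165 (2007), 567–591.

[22] M.V. Klibanov, J. Li, W. Zhang, *Electrical impedance tomography with restricted Dirichlet-to-Neumann map data*, arXiv:1803.11193.

[23] K. Knudsen, M. Lassas, J.L. Mueller, S. Siltanen, *Regularized D-bar method for the inverse conductivity problem*, Inverse Probl. Imaging 3 (2009), 599–624.

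[24] A. Lechleiter, A. Rieder, *Newton regularizations for impedance tomography: convergence by local injectivity*, Inverse Problems 24 (2008), 065009.

[25] N. Mandache, *Exponential instability in an inverse problem for the Schrödinger equation*, Inverse Problems 17 (2001), 1435–1444.

[26] A.I. Nachman, *Reconstructions from boundary measurements*, Ann. of Math. 128 (1988), 531–576.

[27] A. Nachman, B. Street, *Reconstruction in the Calderón problem with partial data*, Comm. Partial Differential Equations 35 (2010), 375–390.

[28] R.G. Novikov, *Multidimensional inverse spectral problem for the equation $-\Delta\psi+(v(x)-Eu(x))\psi=0$*, Funct. Anal. Appl. 22 (1988), 263–272.

[29] R.G. Novikov, *An iterative approach to non-overdetermined inverse scattering at fixed energy*, Sb. Math. 206 (2015), 120–134.

[30] J. Sylvester, G. Uhlmann, *A global uniqueness theorem for an inverse boundary value problem*, Ann. of Math. 125 (1987), 153–169.

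[31] *The planar Calderón problem with local boundary measurements*, preprint, arXiv:2612.41631.

[32] *Complex geometric optics and the local Calderón problem*, preprint, arXiv:2612.48908.
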